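\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Orb}{\mathcal{O}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of the Invariance Pressure Bound\\
for Control Sets of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a controllable hyperbolic linear system whose control range is a
compact neighborhood of the origin. Colonius, Cossich and Santana bounded the
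invariance pressure of its control set with nonempty interior by the sum $h$
of the unstable eigenvalues plus the mean of the potential $f$ along any
interior periodic solution. We derive this bound from the definitions by one
volume count. The method also shows that, for compact initial sets with
nonempty interior, the weighted spanning numbers at large times $\tau$ agree
with $e^{\tau(h+\min f)}$ up to constant factors.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the main theorem of Colonius, Cossich and
Santana \cite[Theorem 6.2]{CCS18}. That theorem concerns a controllable system
$\dot x=Ax+B\omega$ with hyperbolic $A$ and with control values in a compact
neighborhood $U$ of the origin. It bounds the invariance pressure of a compact
subset $K$ of the control set $D$ in terms of the eigenvalues of $A$ and the
averages of the potential along periodic solutions in $\inte U\times\inte D$.

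Invariance entropy is the exponential growth rate of the number of controls
needed to keep a system in a given set. We refer to Nair, Evans, Mareels and
Moran \cite{NEMM04}, Colonius and Kawan \cite{CK09} and Kawan \cite{Kaw13} for
this notion and its relation to feedback and data rates. Invariance pressure,
introduced in \cite{CSC19}, counts the controls with weights. The proof in
\cite{CCS18} specializes a construction of Kawan \cite{Kaw11}. One passes to
Jordan coordinates, subdivides a small cube at rates adapted to the Lyapunov
spaces, steers the pieces back into the cube, and iterates. The weights are
estimated by continuity of the potential, and a separate comparison result
leads from the cube to $K$. The later proof in
\cite[Theorem 3.1 and Lemma 5.1]{CCS20} invokes the nonlinear form of the same
construction.

We steer every point of $K$ exactly onto the periodic orbit in bounded time
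and leave it there. Given a horizon $\tau$, we keep one of these controls for
each cube of a fixed grid that meets $e^{\tau A}K$, and we count these cubes by
their volume. No iteration, Jordan form, comparison of initial sets or
auxiliary limit is needed.

The ingredients have precedents. Choosing one control for each point of a net
for the linear flow is the method of Colonius and Kawan
\cite[Theorem 5.1]{CK09}, cf.\ also \cite[Theorem 17]{CCS21}. There it is
combined with Bowen's entropy formula \cite{Bow71}, and it keeps the
trajectories only in a neighborhood of the given set. Counting a net by volume
is classical and also occurs in \cite{Bow71}. Steering to a periodic orbit, and
using the no-return property to check end points only, are part of the proofs
in \cite{Kaw11,CCS18}. Our observation is that these devices can be applied
once, to all of $K$ and the whole interval $[0,\tau]$.

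As a second application we show that the weighted spanning numbers have the
exact order $e^{\tau(h+\min f)}$ if, in addition, $\inte K\neq\emptyset$. Here
$h$ is the sum of the unstable eigenvalues and $f$ is the potential. This
refines the formula $h+\min f$ for the invariance pressure in
\cite[Theorem 5.2]{CCS20}; for a discrete-time version of that formula see
\cite{CCS19}.

Section \ref{sec:prelim} fixes the notation and proves two standard lemmas.
Section \ref{sec:count} contains the volume count, and Section \ref{sec:main}
completes the proof of the main theorem. Section \ref{sec:exact}, which is not
needed for that proof, determines the exact order of growth.

\section{Preliminaries}\label{sec:prelim}

The definitions in this section are those of \cite{CCS18}, restricted to
linear systems.

\subsection{Control systems}

Let $A\in\R^{d\times d}$, $B\in\R^{d\times m}$, and let $U\subset\R^m$ be
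compact. We study
\[
\Sigma_{lin}:\ \dot x(t)=Ax(t)+B\omega(t),\quad\omega\in\U,
\]
where $\U$ consists of the measurable functions on $\R$ with values in $U$
almost everywhere. The solution
\[
\varphi(t,x,\omega)=e^{tA}x+\int_0^te^{(t-s)A}B\omega(s)\,ds
\]
makes sense for all $\omega\in L^\infty(\R,\R^m)$ and is linear in
$(x,\omega)$. We write $\Orb^+(x)$ for the set of points that can be reached
from $x$ in positive time with a control in $\U$, and $\Orb^-(x)$ for the set
of points from which $x$ can be so reached. The open Euclidean ball of radius
$r$ about $0\in\R^d$ is denoted by $\Ball_r$.

A \textbf{\textit{control set}} is a nonempty set $D\subset\R^d$ which is
maximal with the following two properties:
\begin{itemize}
\item[i)] every $x\in D$ admits $\omega\in\U$ with $\varphi(t,x,\omega)\in D$
for all $t\ge0$ (controlled invariance);
\item[ii)] $D\subset\overline{\Orb^+(x)}$ for every $x\in D$ (approximate
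controllability).
\end{itemize}
The pair $(A,B)$ is \textbf{\textit{controllable}} if
$[B\ AB\ \cdots\ A^{d-1}B]$ has rank $d$. The next two lemmas are textbook
facts, cf.\ \cite{Kaw13,Son98}; the proofs are included for completeness.

\begin{lemma}[No-return property]\label{lem:noreturn}
If $\omega\in\U$, $\tau>0$, and both $x$ and $y=\varphi(\tau,x,\omega)$ lie in
a control set $D$, then $\varphi([0,\tau],x,\omega)\subset D$.
\end{lemma}

\begin{proof}
The set $D'=D\cup\varphi([0,\tau],x,\omega)$ is controlled invariant, since
one can follow the trajectory to $y$ and then stay in $D$. Write
$p\rightsquigarrow q$ if $q\in\overline{\Orb^+(p)}$. By continuous dependence
on initial values this relation is transitive. For $p,q\in D'$ we have
$p\rightsquigarrow y\rightsquigarrow x\rightsquigarrow q$. Thus $D'$ also
satisfies ii), and maximality gives $D'=D$.
\end{proof}

\begin{lemma}\label{lem:kalman}
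If $(A,B)$ is controllable, there is a linear map $z\mapsto v_z$ from $\R^d$ to
$L^\infty(\R,\R^m)$ such that $v_z=0$ outside $[0,1]$ and
$\varphi(t,z,v_z)=0$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Let $W=\int_0^1e^{-sA}BB^\top e^{-sA^\top}ds$. If $\eta^\top W\eta=0$, then
$\eta^\top e^{-sA}B=0$ on $[0,1]$, so $\eta^\top A^kB=0$ for all $k\ge0$ and
$\eta=0$. Hence $W$ is invertible. With
$v_z(s)=-B^\top e^{-sA^\top}W^{-1}z$ on $[0,1]$ we get
$\varphi(t,z,v_z)=e^{tA}(z-WW^{-1}z)=0$ for $t\ge1$.
\end{proof}

Denote the algebraic multiplicity of an eigenvalue $\lambda$ of $A$ by
$n_\lambda$ and put
\[
h:=\sum_{\lambda\in\sigma(A)}\max\{0,n_\lambda\operatorname{Re}\lambda\}.
\]
The matrix $A$ is \textbf{\textit{hyperbolic}} if no eigenvalue has real part
zero. Then $\R^d$ is the direct sum of the stable subspace $E^-$ and the
unstable subspace $E^+$, and $h$ is the trace of $A|_{E^+}$. We write
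$x=x^-+x^+$ accordingly. There are $M,\alpha>0$ with
\begin{equation}\label{eq:hyp}
|e^{tA}x^-|+|e^{-tA}x^+|\le Me^{-\alpha t}|x|
\quad\text{for all }x\in\R^d,\ t\ge0.
\end{equation}

\subsection{Invariance pressure}

Let $K\subset Q\subset\R^d$ with $K$ nonempty and compact. The pair $(K,Q)$ is
\textbf{\textit{admissible}} if each point of $K$ can be kept in $Q$ for all
$t\ge0$ by some control in $\U$. A set $\mathcal S\subset\U$ is
$(\tau,K,Q)$-\textbf{\textit{spanning}} if each point of $K$ is kept in $Q$
during $[0,\tau]$ by some control in $\mathcal S$. For a potential
$f\in C(U,\R)$ let $(S_\tau f)(\omega)=\int_0^\tau f(\omega(t))\,dt$. The
weighted spanning numbers and the \textbf{\textit{invariance pressure}} are
\[
a_\tau(f,K,Q)=\inf_{\mathcal S}\sum_{\omega\in\mathcal S}e^{(S_\tau f)(\omega)},
\qquad
P_{inv}(f,K,Q)=\limsup_{\tau\to\infty}\frac1\tau\log a_\tau(f,K,Q),
\]
where $\mathcal S$ runs through the $(\tau,K,Q)$-spanning sets.

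\section{Spanning sets for control sets}\label{sec:count}

In this section we start from one control for each initial point and select a
spanning set with at most a constant times $e^{\tau h}$ elements.

\begin{proposition}\label{prop:count}
Let $A$ be hyperbolic, let $K$ be a nonempty compact subset of a control set
$D$, and let $r>0$. There is $C>0$ such that the following holds for all
$\tau>0$, $\gamma\in\R$ and $f\in C(U,\R)$. If every $y\in K$ admits a control
$\omega_y\in\U$ with
\begin{equation}\label{eq:ends}
\varphi(\tau,y,\omega_y)+\Ball_r\subset D
\quad\text{and}\quad(S_\tau f)(\omega_y)\le\gamma,
\end{equation}
then $a_\tau(f,K,D)\le Ce^{\tau h+\gamma}$.
\end{proposition}

\begin{proof}
Partition $\R^d$ into half-open cubes of side $\ell=r/(2\sqrt d)$, hence of
diameter less than $r$. For each cube that meets $e^{\tau A}K$ choose one
$y\in K$ with $e^{\tau A}y$ in that cube, and let $F$ be the set of chosen
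points. Given $x\in K$, take $y\in F$ such that $e^{\tau A}x$ and
$e^{\tau A}y$ lie in the same cube. By \eqref{eq:ends},
\[
\varphi(\tau,x,\omega_y)=\varphi(\tau,y,\omega_y)+e^{\tau A}(x-y)\in D,
\]
so Lemma \ref{lem:noreturn} gives $\varphi([0,\tau],x,\omega_y)\subset D$. Thus
$\{\omega_y;\ y\in F\}$ is $(\tau,K,D)$-spanning and
$a_\tau(f,K,D)\le\#F\cdot e^\gamma$.

To estimate $\#F$, consider the linear map $G_\tau x=x^-+e^{\tau A}x^+$, whose
determinant is $e^{\tau h}$. Every point of a cube meeting $e^{\tau A}K$ has the
form $e^{\tau A}x+z$ with $x\in K$ and $z\in\Ball_r$. By \eqref{eq:hyp}, the
point
\[
G_\tau^{-1}(e^{\tau A}x+z)=e^{\tau A}x^-+x^++z^-+e^{-\tau A}z^+
\]
lies in a ball $\Ball_R$ depending only on $A$, $K$ and $r$. Hence all these
cubes are contained in $G_\tau\Ball_R$, and
$\#F\cdot\ell^d\le e^{\tau h}\vol(\Ball_R)$.
\end{proof}

\section{Invariance pressure for linear control systems}\label{sec:main}

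We can now prove the main theorem, with the hypotheses and the conclusion that
it has in \cite[Theorem 6.2]{CCS18}.

\begin{theorem}[Colonius, Cossich and Santana]\label{thm:main}
Suppose that $(A,B)$ is controllable, $A$ is hyperbolic and $U$ is a compact
neighborhood of $0\in\R^m$. Denote by $D$ the unique control set of
$\Sigma_{lin}$ with nonempty interior. If $K\subset D$ is nonempty and compact,
then $(K,D)$ is admissible, and every $f\in C(U,\R)$ satisfies
\[
P_{inv}(f,K,D)\le
\sum_{\lambda\in\sigma(A)}\max\{0,n_\lambda\operatorname{Re}\lambda\}
+\inf\frac1T\int_0^Tf(\omega(s))\,ds.
\]
The infimum extends over all $T>0$ and all $T$-periodic controls $\omega$ that
take their values in a compact subset of $\inte U$ and have a $T$-periodic
trajectory in $\inte D$.
\end{theorem}

\begin{proof}
The pair is admissible because $D$ is controlled invariant. Fix a $T$-periodic
control $\omega_0$ and trajectory $x_0(\cdot)$ as in the statement, and let
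$\bar f=\frac1T\int_0^Tf(\omega_0(s))\,ds$. Their values lie in compact subsets
of $\inte U$ and $\inte D$. So, with $v_z$ from Lemma \ref{lem:kalman}, there
is $r>0$ such that
\begin{equation}\label{eq:r}
\omega_0+v_z\in\U\ \text{ for all }z\in\Ball_r,
\qquad x_0(t)+\Ball_r\subset D\ \text{ for all }t.
\end{equation}

\textbf{Step 1:} \emph{Steering onto the orbit.} By approximate
controllability, the open sets
\[
\{y\in\R^d;\ \varphi(t,y,\omega)\in x_0(0)+\Ball_r\},\quad t>0,\ \omega\in\U,
\]
cover $K$. A finite subcover yields $L>0$ such that every $y\in K$ can be
steered in some time $t_y\le L$ to a point $x_0(0)+z$ with $z\in\Ball_r$. From
there continue with $\omega_0+v_z$, and call the concatenated control
$\omega_y\in\U$. By linearity and Lemma \ref{lem:kalman},
\begin{equation}\label{eq:orbit}
\omega_y(t)=\omega_0(t-t_y)\quad\text{and}\quad
\varphi(t,y,\omega_y)=x_0(t-t_y)\quad\text{for }t>L+1.
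\end{equation}

\textbf{Step 2:} \emph{The estimate.} Let $\tau>L+1$. By \eqref{eq:orbit}, the
integral of $f(\omega_y(\cdot))-\bar f$ vanishes over every subinterval of
$[L+1,\tau]$ of length $T$. Consecutive intervals of this kind fill $[0,\tau]$
up to a set of length at most $L+1+T$, and therefore
\[
(S_\tau f)(\omega_y)\le\tau\bar f+b,\qquad b:=2\|f\|_\infty(L+1+T).
\]
Also $\varphi(\tau,y,\omega_y)+\Ball_r\subset D$ by \eqref{eq:r} and
\eqref{eq:orbit}. Proposition \ref{prop:count} now gives
\[
a_\tau(f,K,D)\le Ce^{b}e^{\tau(h+\bar f)}\quad\text{for all }\tau>L+1.
\]
Hence $P_{inv}(f,K,D)\le h+\bar f$, and the theorem follows by taking the
infimum.
\end{proof}

\begin{remark}
Hyperbolicity was used only to count the cubes, and Theorem \ref{thm:main}
holds without it. For any $A$ and small $\varepsilon>0$, the matrix
$A+\varepsilon I$ is hyperbolic, and $K\subset\Ball_\rho$ implies
$e^{\tau A}K\subset e^{\tau(A+\varepsilon I)}\Ball_\rho$. The count in
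Proposition \ref{prop:count}, applied to $A+\varepsilon I$ and $\Ball_\rho$,
gives $\#F\le C_\varepsilon e^{\tau(h+d\varepsilon)}$. Hence
$P_{inv}(f,K,D)\le h+d\varepsilon+\bar f$, and we let $\varepsilon\to0$.
\end{remark}

\section{The exact order of growth}\label{sec:exact}

In this section we apply Proposition \ref{prop:count} to controls that
minimize $f$ except during a bounded amount of time. The resulting estimate
matches the usual volume lower bound, which we take from \cite{CK09,CCS20} and
reprove in Step 3 below.

\begin{theorem}\label{thm:exact}
In the situation of Theorem \ref{thm:main}, suppose that
$\inte K\neq\emptyset$ and let $f\in C(U,\R)$. Then there are $c_1,c_2>0$ such
that
\[
c_1e^{\tau(h+\min f)}\le a_\tau(f,K,D)\le c_2e^{\tau(h+\min f)}
\]
for all sufficiently large $\tau$. In particular,
\[
P_{inv}(f,K,D)=\lim_{\tau\to\infty}\frac1\tau\log a_\tau(f,K,D)=h+\min f.
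\]
\end{theorem}

\begin{proof}
\textbf{Step 1:} \emph{Steering to the origin.} Apply Lemma \ref{lem:kalman} to
$(A,B)$ and to the time-reversed system $(-A,-B)$. Since $0\in\inte U$, there
is $r>0$ such that each point of $\Ball_r$ can be steered to $0$, and reached
from $0$, in time $1$ with controls in $\U$. Thus
$D_0=\Orb^+(0)\cap\Orb^-(0)$ contains $\Ball_r$. Any two points of $D_0$ can be
joined through $0$. Moreover, $D_0$ is controlled invariant, since one can steer
to $0$ and rest there. By Zorn's lemma $D_0$ lies in a control set, which must
be $D$. Hence $\Ball_r\subset D$.

Step 1 of the preceding proof therefore applies to $\omega_0=0$ and $x_0=0$.
It shows that, for every sufficiently large $L$, each $y\in K$ can be steered
to $0$ in time exactly $L$. Applied to single points, it also shows that
$D\subset\Orb^-(0)$.

\textbf{Step 2:} \emph{The upper bound.} Let $u_0\in U$ minimize $f$ and put
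$p=-A^{-1}Bu_0$. For $\theta>0$ the function
\[
\xi(t)=p-e^{tA}p^--e^{(t-\theta)A}p^+
\]
solves $\dot\xi=A\xi+Bu_0$. By \eqref{eq:hyp}, the points
\[
\xi(0)=p^+-e^{-\theta A}p^+\in E^+
\quad\text{and}\quad
\xi(\theta)=p^--e^{\theta A}p^-\in E^-
\]
are bounded uniformly in $\theta$. Using \eqref{eq:hyp} again, we fix $L$ in
Step 1 so large that $e^{-LA}\xi(0)$ and $e^{LA}\xi(\theta)$ lie in $\Ball_r$
for all $\theta>0$. Given $\tau>3L+2$, put $\theta=\tau-3L-2$ and steer
$y\in K$ along
\[
y\xrightarrow{\ L\ }0\xrightarrow{\ 1\ }e^{-LA}\xi(0)
\xrightarrow{\ L\ }\xi(0)\xrightarrow{\ \theta\ }\xi(\theta)
\xrightarrow{\ L\ }e^{LA}\xi(\theta)\xrightarrow{\ 1\ }0.
\]
The labels are the durations. The third and fifth segments use the control
$0$, the fourth uses $u_0$, and the others come from Step 1. The resulting
control $\omega_y$ satisfies \eqref{eq:ends} with
$\gamma=\tau\min f+2\|f\|_\infty(3L+2)$, so Proposition \ref{prop:count} yields
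the upper bound.

\textbf{Step 3:} \emph{The lower bound.} Write $\pi x=x^+$. Every $x\in D$
satisfies $\varphi(t,x,\omega)=0$ for some $t>0$ and $\omega\in\U$, and then
$\pi x=-\int_0^te^{-sA}\pi B\omega(s)\,ds$. By \eqref{eq:hyp} and compactness of
$U$, the set $\pi D$ lies in a ball $V$ of $E^+$. If $\mathcal S$ is
$(\tau,K,D)$-spanning, then
\[
e^{\tau A}\pi K\subset\bigcup_{\omega\in\mathcal S}
\bigl(V-\pi\varphi(\tau,0,\omega)\bigr).
\]
Comparing volumes in $E^+$ gives $\#\mathcal S\ge c_1e^{\tau h}$ with
$c_1=\vol(\pi K)/\vol(V)>0$; if $E^+=\{0\}$, take $c_1=1$. Each control has
weight $e^{(S_\tau f)(\omega)}\ge e^{\tau\min f}$, and the lower bound follows.
\end{proof}

Theorem \ref{thm:exact} contains \cite[Corollary 6.4]{CCS18}, where the minimum
of $f$ has to be attained at an equilibrium pair in $\inte U\times\inte D$. In
\cite{CCS20} the formula $h+\min f$ is deduced from the bound in Theorem
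\ref{thm:main} by approximating a minimizing control from within $\inte U$.
Step 2 avoids this approximation, which need not be possible if
$U\neq\overline{\inte U}$.

\begin{example}
Let $\dot x=ax+\omega$ with $a>0$, $U=[-1,1]\cup\{2\}$ and $f(u)=-u$. The
control set with nonempty interior is $D=(-2/a,1/a)$. Controls with values in
$\inte U=(-1,1)$ have mean potential greater than $-1$, and the constant ones
approach this value. So the bound in Theorem \ref{thm:main} equals $a-1$,
whereas Theorem \ref{thm:exact} gives $P_{inv}(f,K,D)=a-2$ for every compact
$K\subset D$ with nonempty interior.
\end{example}

\begin{thebibliography}{99}

\bibitem{Bow71}
R.~Bowen, \emph{Entropy for group endomorphisms and homogeneous spaces},
Trans. Amer. Math. Soc., 153 (1971), pp.~401--414.

\bibitem{CCS18}
F.~Colonius, J.~A.~N. Cossich, and A.~J. Santana, \emph{Invariance pressure of
control sets}, SIAM J. Control Optim., 56 (2018), pp.~4130--4147;
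arXiv:1805.11858.

\bibitem{CCS20}
F.~Colonius, J.~A.~N. Cossich, and A.~J. Santana, \emph{Bounds for invariance
pressure}, J. Differential Equations, 268 (2020), pp.~7877--7896. Statements
and proofs are cited from the preprint arXiv:1904.04768 of April 2019.

\bibitem{CCS19}
F.~Colonius, J.~A.~N. Cossich, and A.~J. Santana, \emph{Controllability
properties and invariance pressure for linear discrete-time systems},
arXiv:1909.04382.

\bibitem{CCS21}
F.~Colonius, J.~A.~N. Cossich, and A.~J. Santana, \emph{Outer invariance
entropy for discrete-time linear systems on Lie groups}, arXiv:2008.03219.

\bibitem{CK09}
F.~Colonius and C.~Kawan, \emph{Invariance entropy for control systems},
SIAM J. Control Optim., 48 (2009), pp.~1701--1721.

\bibitem{CSC19}
F.~Colonius, A.~J. Santana, and J.~A.~N. Cossich, \emph{Invariance pressure for
control systems}, J. Dynam. Differential Equations, 31 (2019), pp.~1--23.

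\bibitem{Kaw11}
C.~Kawan, \emph{Invariance entropy of control sets}, SIAM J. Control Optim., 49
(2011), pp.~732--751.

\bibitem{Kaw13}
C.~Kawan, \emph{Invariance Entropy for Deterministic Control Systems. An
Introduction}, Lecture Notes in Math. 2089, Springer, 2013.

\bibitem{NEMM04}
G.~N. Nair, R.~J. Evans, I.~M.~Y. Mareels, and W.~Moran, \emph{Topological
feedback entropy and nonlinear stabilization}, IEEE Trans. Automat. Control, 49
(2004), pp.~1585--1597.

\bibitem{Son98}
E.~D. Sontag, \emph{Mathematical Control Theory: Deterministic Finite
Dimensional Systems}, 2nd ed., Springer, 1998.

\end{thebibliography}

\end{document}
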